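# Limits on characterizing and orienting cyclic graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what conditional independence reveals about a mixed graph that may contain cycles, under d-separation and its extension to undirected and bidirected edges. For directed acyclic graphs and ancestral graphs, finitely many orientation rules recover every endmark shared by an equivalence class. We prove that no such rules exist for cyclic graphs. No finite system of rules finds exactly the invariant arrowheads, or exactly the invariant tails, even if its rules may quantify over vertex sets, compare their sizes and be iterated. Likewise, no finite list of independence axioms describes the Gaussian distributions that are perfect with respect to some mixed graph. We also determine the complexity of deciding whether an endmark is invariant. It is coNP-complete for directed graphs and $\Pi_2^p$-complete once bidirected edges are allowed. Finally, for directed mixed graphs, a single rule is complete for arrowheads if each variable may stand for a feedback loop of unknown size.

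## 1. Introduction

A graphical model uses separation in a graph to describe independence in a probability distribution. Two questions arise when the graph is to be learned from independence facts. The first asks which collections of facts come from a graph. The second asks which features are common to all graphs that produce a given collection, since only these features can be identified.

For several graph families the answers are finite lists. Undirected graphs have a finite list of axioms [18]. Finite lists of orientation rules find all shared endmarks for directed acyclic graphs [14], ancestral graphs [28], and cyclic graphs under $\sigma$-separation [17]. Meek and Sadeghi [15] treat the essentially separable graphs, which are the mixed graphs equivalent to an acyclic one, and show that one rule finds all their shared arrowheads.

Linear systems with feedback satisfy d-separation [23], and their graphs need not be equivalent to acyclic ones. For directed cyclic graphs, Richardson gave a polynomial-time equivalence test and a discovery algorithm in 1996 [19, 20]. That algorithm does not find all shared endmarks, and neither does its extension to latent variables [26]. Claassen and Mooij [2] review the problem of obtaining a complete procedure. Meek and Sadeghi [15, Section 11] propose extending their theory to all mixed graphs.

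We show that neither question has an answer of the familiar kind. Our first result is that the independence models of cyclic graphs have no finite axiomatization, even among Gaussian distributions. Our second is that no finite system of orientation rules is sound and complete. Both results are unconditional, and both hold for directed graphs as well as for mixed graphs.

Our third result concerns arbitrary algorithms. Deciding whether an endmark is shared is coNP-complete for directed graphs, although their equivalence can be tested in polynomial time. With bidirected edges the problem is complete for the second level of the polynomial hierarchy.

The three results have one cause. Conditioning on a feedback loop with $s$ vertices can create dependence within at most $s$ groups of its inputs. Independence facts show the resulting pattern of dependence, but they do not show the groups. A pattern is therefore possible only if it can be covered by $s$ groups, and certain endmarks can change only if fewer groups suffice. Our last result confirms this explanation for arrowheads: when the number of vertices behind each variable is unspecified, one rule is complete.

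Proofs are collected in the appendices.

## 2. Preliminaries

### 2.1. Mixed graphs and separation

We follow the conventions of [15]. A *mixed graph* has a finite vertex set $V$ and undirected ($-$), directed ($\to$) and bidirected ($\leftrightarrow$) edges between distinct vertices. A pair may be joined by several edges, and cycles are allowed. A *directed mixed graph* has no undirected edges, and a *directed graph* has only directed edges. A *source* is a vertex all of whose edges are directed away from it.

A walk is *anterior* if each of its edges is undirected or points forward. The set $\operatorname{Ant}(X,G)$ consists of $X$ and all vertices with an anterior walk to $X$. A set $A$ is *anterior* if $A=\operatorname{Ant}(A,G)$.

A *section* of a walk is a maximal undirected subwalk, possibly a single vertex. It is a *collider* if the walk has an edge on each side of it and both have arrowheads at the section. A walk is *connecting given $C$* if every collider section meets $C$ and no other section does.

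For distinct $i,j\notin C$, we write $i\perp j\mid C$ if no walk between $i$ and $j$ is connecting given $C$. These statements form the independence model $I(G)$. A statement about two sets means the corresponding statements for all pairs. Two vertices are *separable* if some set separates them. Graphs are *equivalent*, written $G\equiv G'$, if $I(G)=I(G')$. A distribution is *perfect* with respect to $G$ if its conditional independences are exactly the separations of $G$.

A vertex $k$ is *inducing* for the statement $i\perp j\mid C$ if the statement holds and $i\not\perp j\mid C\cup\{k\}$.

### 2.2. Augmented graphs

The *districts* of a set $A$ are the connected components of the graph formed by the undirected and bidirected edges within $A$. For a district $D$ of $A$, let $\operatorname{In}(D)$ be the set of $u\in A$ that are joined to some $d\in D$ by an edge with an arrowhead at $d$.

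The *augmented graph* $G^A$ is the undirected graph on $A$ in which two vertices are adjacent if they are adjacent in $G$ or lie in a common set $\operatorname{In}(D)$. The next lemma is the moralization criterion [4, 9, 21], in the form needed for mixed graphs.

**Lemma 2.1.** *Let $A=\operatorname{Ant}(\{i,j\}\cup C,G)$. Then $i\perp j\mid C$ if and only if every path between $i$ and $j$ in $G^A$ meets $C$.*

We use three consequences. Versions of the first two appear in [15, 22].

**Lemma 2.2.** *The following hold in every mixed graph $G$.*

*(a) If $k$ is inducing for $i\perp j\mid C$, then $k\notin\operatorname{Ant}(\{i,j\}\cup C,G)$.*

*(b) If $i\perp j\mid C$ and $A$ is an anterior set containing $i$ and $j$, then $i\perp j\mid C\cap A$.*

*(c) If $A$ is anterior, then $i,j\in A$ are adjacent in $G^A$ if and only if $i\not\perp j\mid A\setminus\{i,j\}$. Thus equivalent graphs have the same augmented graph on any set that is anterior in both.*

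### 2.3. Invariant endmarks

Let $\mathcal F$ be a family of mixed graphs, let $G\in\mathcal F$, and let $u,v$ be inseparable in $G$.

- The pair has an *invariant arrowhead at $u$* if $u\notin\operatorname{Ant}(v,G')$ for every $G'\in\mathcal F$ equivalent to $G$.
- The pair has an *invariant tail at $u$* if $u\in\operatorname{Ant}(v,G')$ for every such $G'$.

For directed graphs, these are the endmarks of the maximally informative partial ancestral graph [2, 19].

### 2.4. Separational formulas and rule systems

A *separational formula* has variables for vertices and for sets of vertices. Its atomic formulas are $u=v$, $v\in X$, $i\perp j\mid X$, and linear inequalities with integer coefficients in the sizes $|X|$. All logical connectives are allowed, as are both quantifiers, in any order, over both kinds of variables.

A *separational sentence* has no free variables. Any finite list of independence properties in the sense of [15], such as the graphoid axioms, is such a sentence.

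A *rule system* has finitely many *marks*, which are initially empty relations on vertices, and finitely many rules of the form

$$\text{if }\ \varphi(v_1,\dots,v_r),\ \text{ then add }(v_1,\dots,v_r)\text{ to the mark }R.$$

Here $\varphi$ is a separational formula that may also test for the presence or absence of marks. The rules are divided into finitely many phases. In each phase they are applied simultaneously, in rounds, until nothing changes. One binary mark is the output.

This definition covers rules that inspect fixed configurations and rules that search over separating sets, such as Orientation Rule 1 of [15]. Auxiliary marks allow a rule to follow walks of arbitrary length.

## 3. Separational characterizations of cyclic graph families

The models of essentially separable graphs are described by a separational sentence. Join the inseparable pairs of a model and give the edges their induced arrowheads, as defined in [15]. By Theorem 9.1 of that paper, the model belongs to an essentially separable graph exactly when it equals the model of this graph. Lemma 2.1 allows the equality to be written as a sentence. In this section we show that no sentence does the same for cyclic graphs.

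Let $F$ be an undirected graph without isolated vertices on a nonempty set $B$. A *clique* is any set of pairwise adjacent vertices. Let $\theta(F)$ be the least number of cliques that cover the edges of $F$.

For $s\ge2$, take a set $K$ of $s$ new vertices. Let $F\vee K$ be obtained from $F$ by joining each vertex of $K$ to all other vertices. Define the independence model $M(F,s)$ on $B\cup K$ by

$$i\perp j\mid C\quad\Longleftrightarrow\quad \{i,j\}\cup C\subseteq B\ \text{ or }\ C\text{ separates }i\text{ and }j\text{ in }F\vee K .$$

Thus the variables in $B$ are independent, and conditioning on all of $K$ gives them the dependence graph $F$.

**Theorem 3.1.** *The following are equivalent.*

1. *$M(F,s)$ is the independence model of a mixed graph.*
2. *$M(F,s)$ is the independence model of a directed graph.*
3. *$s\ge\theta(F)$.*

Gaussian distributions are not subject to this bound.

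**Proposition 3.2.** *If $F$ is complete multipartite, with at least two parts and with parts of size at most $s$, then $M(F,s)$ is the independence model of a regular Gaussian distribution.*

For example, let $F_m$ have $m\ge2$ parts of size two. Then $M(F_m,s)$ is Gaussian for every $s\ge2$, but it comes from a graph only when $s$ reaches a threshold of order $\log m$. A separational sentence cannot locate such a threshold.

**Theorem 3.3.** *Let $\mathcal F$ be any family of mixed graphs that contains the directed graphs. No separational sentence holds for exactly those regular Gaussian distributions that are perfect with respect to a graph in $\mathcal F$.*

The next corollary indicates what a characterization of any other kind would involve.

**Corollary 3.4.** *For each $q\ge2$ there is a regular Gaussian distribution of $2q^2+q$ variables, with an explicitly given independence model, that is perfect with respect to a mixed graph if and only if a projective plane of order $q$ exists.*

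## 4. Orientation rules for cyclic graphs

We begin with an illustration. Take the cycle $c_0\to c_1\to c_2\to c_0$, three sources with edges $p_i\to c_i$, and a common child $y$ of the three $c_i$. Whenever $y$ is inducing for a statement, so is every $c_i$. Hence the rule of [15] places no arrowhead at $y$.

Nevertheless $y$ cannot be drawn into the loop. The sources remain independent given the loop, so each loop vertex must receive a different source. An edge $y\to c_i$ would then create a new dependence between $y$ and a source. In a larger loop, $y$ could point to a vertex that receives no source. The arrowhead at $y$ thus depends on whether the loop has a vertex to spare.

Appendix C makes this argument precise and gives two corresponding constructions for tails. They yield our main result.

**Theorem 4.1.** *Let $\mathcal F$ be the family of directed graphs, or any family of mixed graphs that contains the directed mixed graphs.*

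*(a) No rule system outputs, on $I(G)$ for every $G\in\mathcal F$, exactly the invariant arrowheads of $G$.*

*(b) No rule system outputs, on $I(G)$ for every $G\in\mathcal F$, exactly the invariant tails of $G$.*

*Part (a) holds for every family that contains the directed graphs.*

In causal terms, every sound finite system of rules misses some identifiable causes and some identifiable non-causes.

## 5. The complexity of identifying endmarks

One might give up rules and ask for any efficient procedure. We consider the favorable setting in which a member $G$ of the equivalence class is given, together with an inseparable pair. Each independence test can then be answered in polynomial time by Lemma 2.1.

**Theorem 5.1.** *For directed graphs, deciding whether a pair has an invariant arrowhead is coNP-complete. The same holds for invariant tails.*

**Theorem 5.2.** *For directed mixed graphs, and for mixed graphs, deciding whether a pair has an invariant arrowhead is $\Pi_2^p$-complete. The same holds for invariant tails.*

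By Theorem 5.1, the output of Richardson's algorithm cannot be completed in polynomial time unless $\mathrm P=\mathrm{NP}$. By Theorem 5.2, once latent confounding is allowed, even a polynomial-time algorithm with a satisfiability oracle is insufficient unless the polynomial hierarchy collapses.

## 6. Identifying arrowheads for variables of unspecified dimension

The preceding results use the fact that each variable is one vertex. We now drop this assumption.

A *grouped graph* over $V$ is a mixed graph whose vertices are partitioned into nonempty groups indexed by $V$, such that the vertices in each group are anterior to one another. It *represents* an independence model on $V$ if the statements of the model are exactly the separations among the groups.

**Theorem 6.1.** *Let $G$ be a directed mixed graph and let $u,v$ be inseparable. The following are equivalent.*

1. *The vertex $u$ is inducing for some statement $i\perp j\mid C$ with $v\in\{i,j\}\cup C$.*
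2. *In no grouped graph that represents $I(G)$ is the group of $u$ anterior to the group of $v$.*

*If (1) fails, a grouped graph that violates (2) is obtained from $G$ by adding one vertex and three directed edges.*

Thus any arrowhead that does not follow directly from Lemma 2.2(a) rests on the assumption that a particular variable is not itself a two-vertex loop.

## 7. Discussion

### 7.1. Axiomatization

Studený [27] showed that probabilistic conditional independence has no finite characterization by implications. Theorem 3.3 concerns the graphical models among the probabilistic ones, and it permits arbitrary quantification. In this respect it resembles the theorem of Mayhew, Newman and Whittle [13] on representable matroids. Sadeghi [22] studied the corresponding characterization problem for acyclic graphs. The reduction of set formulas to arithmetic in Appendix B is the method of Feferman and Vaught [3].

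### 7.2. Complexity

Orientation is known to be NP-hard for acyclic graphs with latent variables when background knowledge is imposed [1]. Our results use no background knowledge, and Theorem 5.1 uses no latent variables.

Clique covers have been used to count the latent variables needed for a pattern of marginal independence [29]. Mogensen [16] encoded Boolean formulas in cyclic mixed graphs to show that equivalence is coNP-complete under the separation criterion for local independence. Our reductions also draw on the clique cover reduction of [10] and on the set basis problem [24].

### 7.3. Scope of the results

Exhaustive search remains complete, as do satisfiability encodings of all independence facts [8]. Our theorems do not concern $\sigma$-separation, for which complete rules exist [17]. Our examples have loops of unbounded size, and we do not know whether complete rules exist when that size is bounded.

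## Appendix A. Proofs related to augmented graphs

**Proof of Lemma 2.1.** Suppose that a walk between $i$ and $j$ is connecting given $C$. An internal non-collider section has an edge of the walk directed away from it. Following the walk in that direction gives an anterior walk to a collider section or to an endpoint. Hence the whole walk lies in $A$.

A maximal run of consecutive collider sections lies in one district $D$ of $A$, and the two vertices next to the run lie in $\operatorname{In}(D)$. Deleting all such runs shows that $i$ and $j$ are connected in $G^A$ outside $C$.

Conversely, take a path between $i$ and $j$ in $G^A$ that avoids $C$. Replace each of its edges by an edge of $G$, or by a walk that enters a district with an arrowhead at each end. In the resulting walk, every occurrence of a vertex of $C$ lies on a collider section.

Suppose that a collider section misses $C$. Choose a vertex $x$ on it, and a shortest anterior walk $\pi$ from $x$ to $C\cup\{i,j\}$.

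*Case 1:* $\pi$ ends in $C$. Insert $\pi$ and its reverse at $x$. The end of $\pi$ then lies on a collider section. Any other new section is a non-collider that misses $C$.

*Case 2:* $\pi$ ends at $i$ or $j$. Replace the part of the walk between $x$ and that endpoint by $\pi$. The new sections are non-colliders that miss $C$.

In both cases, occurrences of vertices of $C$ remain on collider sections, and fewer collider sections miss $C$. Repeating the step gives a connecting walk. ∎

**Proof of Lemma 2.2.** Adding a vertex of $\operatorname{Ant}(\{i,j\}\cup C,G)$ to $C$ does not change the augmented graph in Lemma 2.1. This proves (a). The augmented graph for $(i,j,C\cap A)$ has its vertices in $A$ and is a subgraph of the one for $(i,j,C)$. This proves (b). Part (c) is Lemma 2.1 with $C=A\setminus\{i,j\}$. ∎

The next lemma underlies our counting arguments for mixed graphs.

**Lemma A.1.** *Let $S$ and $K$ be disjoint vertex sets of a mixed graph $G$. Suppose that each vertex of $S$ is separable from every other vertex outside $K$, and that no vertex of $K$ is anterior to $S$. Fix $A_0\supseteq S\cup K$. Call a district $\sigma$ of $A_0$ a* strand *if it meets $K$, and call $S\cap\operatorname{In}(\sigma)$ its* trace.

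*(a) There are at most $|K|$ strands. If there are exactly $|K|$, each contains one vertex of $K$.*

*(b) Two vertices of $S$ are adjacent in $G^{A_0}$ if and only if they lie in a common trace. A vertex of $S$ that is not isolated in $G^{A_0}$ lies in some trace.*

*(c) Let $A\supseteq A_0$ and $x\in A\setminus(S\cup K)$. The set of neighbors of $x$ in $S$, in the graph $G^A$, is the union of the traces of the strands that lie in districts $D$ of $A$ with $x\in\operatorname{In}(D)$.*

**Proof.** Part (a) holds because strands are disjoint.

Adjacent vertices are inseparable, so every edge at a vertex of $S$ has its other end in $K$. The edge has an arrowhead at that end, since no vertex of $K$ is anterior to $S$. Thus, for a district $D$ of any $A\supseteq A_0$, a vertex of $S$ lies in $\operatorname{In}(D)$ exactly when it has an edge to $K\cap D$. Each vertex of $K\cap D$ lies in a strand contained in $D$. Therefore $S\cap\operatorname{In}(D)$ is the union of the traces of the strands in $D$. Parts (b) and (c) follow. ∎

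## Appendix B. Proofs related to separational characterizations

### B.1. The models $M(F,s)$

A *block* is a set of at least two vertices with a directed edge from each of them to each of the others.

**Proof of Theorem 3.1.** Assume (3). Make $K$ a block. Choose cliques $Q_k$, $k\in K$, possibly empty, that cover $F$, and add $b\to k$ for each $b\in Q_k$. The anterior sets are the subsets of $B$ and the whole vertex set. The former have edgeless augmented graphs, and the latter has augmented graph $F\vee K$. Lemma 2.1 gives (2), which implies (1).

Assume $I(G)=M(F,s)$, and let $bb'$ be an edge of $F$. Every $k\in K$ is inducing for $b\perp b'\mid B\setminus\{b,b'\}$, so no vertex of $K$ is anterior to $B$. The vertices of $B$ are pairwise separable. Hence Lemma A.1 applies with $S=B$ and $A_0=V$. By Lemma 2.2(c), $G^V=F\vee K$. The traces are therefore at most $s$ cliques that cover $F$, which is (3). ∎

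**Proof of Proposition 3.2.** Let $X_b$, $b\in B$, and the coordinates of $\varepsilon\in\mathbb R^K$ be independent standard normal variables. Put

$$X_K=T\Big(\varepsilon+\sum_{b\in B}w_bX_b\Big),$$

where $\det T>0$ and the vectors $w_b\in\mathbb R^K$ are pairwise orthogonal within each part of $F$.

Given $X_K$, the precision matrix of $X_B$ is the identity plus the Gram matrix of the $w_b$. Its submatrix on each part $\Pi$ is diagonal. A set $C$ separates $i$ and $j$ in $F\vee K$ exactly when they lie in one part $\Pi$ and $C\supseteq V\setminus\Pi$. Hence all statements of $M(F,s)$ hold.

Write the vectors in each part as real multiples of distinct columns of a matrix in $SO(s)$. The parameters then range over a connected analytic manifold, and each partial covariance is an analytic function on it. Finitely many nonzero analytic functions have a common point at which none vanishes. It therefore suffices to violate each statement $i\perp j\mid C$ outside $M(F,s)$ separately. Below, $e_k$ is a coordinate vector, unmentioned $w_b$ are zero, and $T$ is the identity unless specified.

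*Case 1:* $i,j\in K$. Let $T$ add coordinate $j$ to coordinate $i$.

*Case 2:* $i\in B$ and $j\in K$. Take $w_i=e_j$.

*Case 3:* $i,j\in B$. Then $C$ contains some $k\in K$, and there are three possibilities.

- If $i$ and $j$ lie in different parts, take $w_i=w_j=e_k$.
- If they lie in one part and some $k'\in K$ is outside $C$, take $w_i=e_k$ and $w_j=e_{k'}$, and let $T$ add coordinate $k'$ to coordinate $k$.
- Otherwise $K\subseteq C$, and some $b\notin C$ lies in another part. Choose $k'\ne k$ and take $w_i=e_k$, $w_j=e_{k'}$ and $w_b=e_k+e_{k'}$.

In the first two possibilities we condition on $X_i+X_j$ plus independent noise, which makes $X_i$ and $X_j$ dependent. In the third, the conditional precision matrix of $(X_i,X_b,X_j)$ is tridiagonal with nonzero entries next to the diagonal. The corner entry of its inverse is then nonzero. ∎

**Proof of Corollary 3.4.** Let $F$ have $q+1$ parts of size $q$, and let $s=q^2$. Between two parts there are $q^2$ edges, no two in a common clique. In a cover by $q^2$ cliques, each clique therefore meets every part, and each edge is covered once.

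Such a cover is an orthogonal array of strength two and index one, with $q+1$ factors at $q$ levels. This array exists if and only if a projective plane of order $q$ exists [7]. Now apply Theorem 3.1 and Proposition 3.2. ∎

### B.2. Definability

Call a family of independence models $(M_{m,s})_{m,s\ge2}$ *uniform* if it has two properties.

1. The vertex set consists of a fixed number of named vertices, a fixed number of copies of $\{1,\dots,m\}$, and one copy of $\{1,\dots,s-1\}$.
2. The relation $i\perp j\mid C$ is given by one formula, with quantifiers over vertices and vertex sets. This formula tests only equality, membership, the name or copy of a vertex, and equality of indices in the copies of $\{1,\dots,m\}$.

Separation in an undirected graph can be expressed by quantifying over a set closed under adjacency outside $C$. Hence $M(F_m,s)$ is uniform, with one vertex of $K$ named.

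Recall that Presburger arithmetic is the first-order theory of $(\mathbb N,+,\le)$.

**Lemma B.1.** *For a uniform family, the set of $(m,s)$ at which a given separational sentence holds is definable in Presburger arithmetic. So is the set at which a given rule system outputs a given pair of named vertices.*

**Proof.** Replace $\perp$ by its defining formula, and treat vertices as singleton sets. Encode each vertex set by finitely many bits and finitely many subsets of the two index sets. This gives a sentence about subsets of the index sets, whose atomic formulas are Boolean relations among sets and linear inequalities among their sizes.

Every formula in this language is equivalent to a Presburger formula in the sizes of the cells of the Venn diagrams of its free variables. This holds for atomic formulas and is preserved by connectives. A quantifier over a further set becomes a quantifier over the ways of writing each cell size as a sum of two numbers. For a sentence, the only cells are the two index sets. This proves the first claim.

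Permutations of the two index sets are automorphisms of $M_{m,s}$. For fixed $r$, the number of their orbits on $r$-tuples is bounded independently of $m$ and $s$. After each round of a rule system, every mark is a union of orbits, and marks only grow. Each phase therefore ends within a bounded number of rounds. By substitution, one separational formula describes the output on the whole family. The preceding argument applies to this formula at the named pair. ∎

Write $\theta_m=\theta(F_m)$.

**Lemma B.2.** *No function $g$ definable in Presburger arithmetic satisfies $\theta_m\le g(m)\le\theta_m+2$ for all $m\ge2$.*

**Proof.** Let the parts of $F_m$ be $\{a_i,a_i'\}$. For $i\ne j$, a clique containing $a_i$ and $a_j'$ omits $a_j$. In any cover, the vertices $a_i$ thus belong to different sets of cliques. Hence $\theta_m\ge\log_2m$.

For an upper bound, take the clique of all $a_i$. For each binary position, also take the clique that contains $a_i$ or $a_i'$ according to that digit of $i-1$. These cliques and their complements cover $F_m$. Hence $\theta_m\le2\lceil\log_2m\rceil+2$.

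A Presburger-definable set is a finite union of translates of finitely generated submonoids of $\mathbb N^2$ [6]. The graph of $g$ is infinite, so there are $m_0$, $d>0$ and $e\ge0$ with $g(m_0+nd)=g(m_0)+ne$ for all $n$. The lower bound excludes $e=0$, and the upper bound excludes $e>0$. ∎

**Proof of Theorem 3.3.** By Theorem 3.1 and Proposition 3.2, such a sentence would hold in $M(F_m,s)$ exactly when $s\ge\theta_m$. By Lemma B.1, the least such $s$ would be a Presburger-definable function of $m$. This contradicts Lemma B.2. ∎

## Appendix C. Proofs related to orientation rules

### C.1. Networks

We describe the constructions in enough generality for Appendix D. The side blocks below are needed only there.

A *network* $N$ is a directed mixed graph whose vertices are partitioned into a block $K_0$, called the *core*, any number of *side blocks*, a nonempty set $B$ of sources, and two further sources, called *tags*, for each side block. We require the following.

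- Every vertex of $B$ has at least one child, and all its children lie in $K_0$.
- The two tags of a side block have the same single child. This child lies in that block and has no bidirected edge.
- Every other edge is a directed edge within a block, or a bidirected edge between block vertices.

A set of sources and blocks is anterior when each included block comes with its sources, and every anterior set has this form. For anterior $A$, the definition of the augmented graph gives:

> (∗) The edges of $N^A$ form a union of cliques, one for each district $D$ of block vertices. This clique consists of the blocks that meet $D$ and the sources with a child in $D$.

In particular, a vertex outside the core is adjacent to a core vertex exactly when it lies in one of these cliques that contains the core.

An anterior set is *full* if it contains the core and all sources. Let $F$ be the graph induced on $B$ by the augmented graph of the smallest full set. A *demand* is the set of neighbors in $B$ of a side-block vertex in $N^A$, for some full $A$. A *support* is a family of cliques of $F$ that covers its vertices and edges, and such that every demand is a union of members.

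We call $N$ *tight* if every support has at least $|K_0|$ members. A core vertex is *idle* if its only edges are the directed edges within the core. We say that $N$ has *$r$ spare vertices* if some equivalent network, with the same blocks, tags and set $B$, has $r$ idle vertices.

The directed graph in the proof of Theorem 3.1 is a network without side blocks. We call it a *clique network* for $F$. It is tight if $s=\theta(F)$, and it has $r$ spare vertices if $s\ge\theta(F)+r$.

### C.2. Two extensions of a network

**The graph $\mathsf H(N)$.** Fix $c_0\in K_0$. Add sources $p_1,p_2$ and vertices $c_1,c_2,y$, and put $K=K_0\cup\{c_1,c_2\}$. Add an edge from $c_2$ to each vertex of $K_0$, and give the new vertices the parents

$$\operatorname{pa}(c_1)=K_0\cup\{p_1\},\qquad \operatorname{pa}(c_2)=(K_0\setminus\{c_0\})\cup\{c_1,p_2\},\qquad \operatorname{pa}(y)=K .$$

The set $K$ is strongly connected. In the augmented graph of any anterior set containing $K$:

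- $K$ is a clique, and the neighbors of $y$, if it is present, are exactly $K$;
- the neighbors of $p_1$ are $K\setminus\{c_2\}$, and those of $p_2$ are $K\setminus\{c_0\}$;
- no vertex of $B$ is adjacent to $c_1$.

**The graph $\mathsf T(N)$.** Enlarge the core to a block $K=K_0\cup\{k_1,\dots,k_6\}$. Add sources $Z=\{z_1,\dots,z_6\}$ and edges $z_i\to k_i\leftarrow z_{i+1}$, with indices modulo 6. Add a set $J=\{u,w,l_1,l_2,l_3\}$ and, for $c=1,2,3$, the edges

$$u\rightleftarrows w,\qquad u\rightleftarrows l_c,\qquad w\to l_c,\qquad k_c\leftrightarrow l_c\leftrightarrow k_{c+3}.$$

Here $\rightleftarrows$ denotes two opposite directed edges. The set $J$ is strongly connected.

Put $Z_c=\{z_c,z_{c+1},z_{c+3},z_{c+4}\}$. Each $Z_c$ omits one residue class modulo 3, so any two vertices of $Z$ lie in a common $Z_c$. Consider an anterior set containing $K$.

- If it omits $J$, its augmented graph induces a hexagon on $Z$.
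- If it contains $J$, then $K\cup J$ and $K\cup Z\cup\{u,w\}$ are cliques. The neighbors of $l_c$ in $Z$ are $Z_c$, and $J$ has no neighbors outside $K\cup Z\cup J$.

In either case there is no adjacency between $Z$ and $B$.

For either extension, let $S$ consist of $B$ and the new sources. For a full set $A$ of $N$, let $A^+$ consist of $A$ and all new vertices except those of $J$. Let $A_0$ be the smallest set $A^+$.

**Lemma C.1.** *Let $G$ be $\mathsf H(N)$ or $\mathsf T(N)$.*

*(a) Replacing $N$ by an equivalent network with the same blocks, tags and set $B$ does not change $I(G)$.*

*(b) Let $N$ be tight and let $G'$ be a mixed graph equivalent to $G$. Then $A_0$ is anterior in $G'$, and so is $A_0\cup J$ in the case of $\mathsf T(N)$. Lemma A.1 applies to $G'$ with these sets $S,K,A_0$. At least $|K_0|$ strands have nonempty traces contained in $B$.*

**Proof.** (a) The two networks have the same anterior sets, and hence the same augmented graphs. The extension adds $c_2$, or $k_1,\dots,k_6$, to each clique of (∗) that contains the core. Its other contributions do not depend on the edges of $N$. By the remark after (∗), the two extensions have the same augmented graphs. They also have the same anterior sets, so Lemma 2.1 applies.

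(b) Let $A$ be an anterior set of $G$ that omits a side block but contains its tags $r,r'$. Each vertex of that block is inducing for $r\perp r'\mid A\setminus\{r,r'\}$. Similarly, each vertex of $J$ is inducing for $z_1\perp z_3\mid A^+\setminus\{z_1,z_3\}$. By Lemma 2.2(a), all sets $A^+$ and the set $A_0\cup J$ are anterior in $G'$. The graphs $G$ and $G'$ have the same augmented graphs on these sets.

Each vertex of $S$ is separated from $y$ by all remaining vertices, and from any other vertex outside $K$ by the empty set. The pair $p_1,p_2$, or the pair $z_1,z_2$, is separated by the rest of $S$. Every vertex of $K$ is inducing for this statement. Indeed, $z_1$ and $z_2$ become adjacent, while $p_1$ and $p_2$ acquire $|K|-2\ge2$ common neighbors. Thus no vertex of $K$ is anterior to $S$ in $G'$, and Lemma A.1 applies.

By Lemma A.1(b), the traces that meet $B$ are cliques of $F$ that cover its vertices and edges. By Lemma A.1(c), applied to the sets $A^+$, every demand is a union of these traces. They form a support, so there are at least $|K_0|$ of them. ∎

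**Lemma C.2.** *(a) If $N$ is tight, then in every mixed graph equivalent to $\mathsf H(N)$, the vertex $y$ is anterior only to itself.*

*(b) If $N$ has a spare vertex, then $y$ is anterior to $c_1$ in some directed mixed graph equivalent to $\mathsf H(N)$. For a clique network with $s>\theta(F)$, this graph can be taken to be directed.*

**Proof.** (a) Let $G'\equiv\mathsf H(N)$. In addition to the strands from Lemma C.1(b), there are strands with traces $\{p_1\}$ and $\{p_2\}$. Hence there are exactly $|K|$ strands. Each contains one vertex of $K$ and has a nonempty trace.

In both $G'^{\,V}$ and $G'^{\,A_0}$, the neighbors of $y$ are exactly $K$. Thus every edge of $G'$ at $y$ ends in $K$. No such edge has an arrowhead in $K$, since $y$ would then be adjacent to the trace of a strand. It follows that $y$ lies in no set $\operatorname{In}(D)$. Consequently each $k\in K$ is joined to $y$ in $G'$, by $k\to y$ or $k-y$.

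Suppose that $k-y$ for some $k$. Then $y$ lies in the strand $\sigma$ of $k$. The other vertices of $K$ lie outside $\sigma$, so they are parents of $y$ and belong to $\operatorname{In}(\sigma)$. A vertex in the trace of $\sigma$ is adjacent to all of them in $G'^{\,A_0}$. It also has an edge to $k$, the only vertex of $K$ in $\sigma$. But no vertex of $S$ is adjacent to all of $K$. Therefore every edge at $y$ is directed into $y$.

(b) By Lemma C.1(a) we may assume that $N$ has an idle vertex $k$. For a clique network with $s>\theta(F)$, we obtain one by choosing a smaller cover.

Add $y\to k$. The district of $k$ is $\{k\}$ and its other parents lie in $K$, so no adjacency is created. The only change is that anterior sets containing $K$ must now contain $y$. The neighbors of $y$ form a clique, so adding $y$ to an augmented graph does not affect separation among the other vertices. The new graph is equivalent to $\mathsf H(N)$ and contains $y\to k\to c_1$. ∎

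**Lemma C.3.** *(a) If $N$ is tight, then $u$ is anterior to $w$ in every mixed graph equivalent to $\mathsf T(N)$.*

*(b) If $N$ has three spare vertices, then $u$ is not anterior to $w$ in some directed mixed graph equivalent to $\mathsf T(N)$.*

**Proof.** Write $G=\mathsf T(N)$.

(a) Let $G'\equiv G$. Each edge of the hexagon is a maximal clique among the vertices of $S$, so it is the trace of a strand. Let $\sigma_i$ have trace $\{z_i,z_{i+1}\}$. By Lemmas C.1(b) and A.1(a), no other trace meets $Z$.

Apply Lemma A.1(c) with $A=V$ and $x=l_c$. The only traces contained in $Z_c$ are those of $\sigma_c$ and $\sigma_{c+3}$, and both are needed to cover it. Each of these strands thus lies in a district of $V$ all of whose strands have traces in $Z_c$. This accounts for all six strands. Hence no district of $V$ contains strands whose traces cover $Z$.

Suppose that $u\notin\operatorname{Ant}(w,G')$. Then $W=A_0\cup\operatorname{Ant}(w,G')$ is anterior in $G'$, is contained in $A_0\cup J$, and omits $u$.

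Suppose also that $l_c\in W$, and choose $z\in Z\setminus Z_c$. The vertices $z$ and $l_c$ are separated by all others. Lemma 2.2(b) then gives $z\perp l_c\mid W\setminus\{z,l_c\}$. This is false in $G$, where the relevant augmented graph contains the path $z,u,l_c$. Therefore $W=A_0\cup\{w\}$.

In $G$ we have $w\not\perp z\mid W\setminus\{w,z\}$ for every $z\in Z$. So $w$ is adjacent to all of $Z$ in $G'^{\,W}$. Since $A_0$ is anterior in $G'$, every edge between $w$ and $A_0$ has an arrowhead at $w$. Thus $w\in\operatorname{In}(D)$ is possible only for the district $D$ of $W$ that contains $w$. By Lemma A.1(c), the traces in $D$ cover $Z$. As $D$ lies in a district of $V$, this is a contradiction.

(b) We may assume that $N$ has idle vertices $h_1,h_2,h_3$. Obtain $G'$ by deleting $u\to w$ and adding

$$z_{2i-1}\to h_i\leftarrow z_{2i},\qquad w\leftrightarrow h_i\qquad(i=1,2,3).$$

Then $\operatorname{Ant}(w,G')=\{w\}$.

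On an anterior set $A$ of $G$, the augmented graph is unchanged. If $A$ contains $K$ but not $J$, each $h_i$ repeats an edge of the hexagon. If it contains both, the new district contributes $K\cup Z\cup\{w\}$, which was already a clique. The deleted edge removes no adjacency.

The other anterior sets of $G'$ are the sets $A^-=A\setminus\{u,l_1,l_2,l_3\}$, where $A\supseteq J$ is anterior in $G$. A set with anterior closure $A^-$ in $G'$ has closure $A$ in $G$. The graph $G'^{\,A^-}$ is the subgraph of $G^A$ induced on $A^-$. The neighbors in $A^-$ of the removed vertices form a clique, namely $K\cup Z\cup\{w\}$ if $K\subseteq A$, and $\{w\}$ otherwise. The two augmented graphs therefore have the same separations within $A^-$. By Lemma 2.1, $G'\equiv G$. ∎

### C.3. Tails in directed graphs

Let $F$ be a graph on $B$ without isolated vertices, covered by cliques $Q_k$, $k\in K$, where $|K|=s\ge2$. Fix $u\in K$. Take a new vertex $w$ and sources $P=\{p_0\}\cup\{p_b:b\in B\}$. Define a directed graph $\mathsf D$ by

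$$\operatorname{pa}(w)=P\cup\{u\},\qquad \operatorname{pa}(b)=K\cup\{p_b,w\},\qquad \operatorname{pa}(k)=Q_k\cup(K\setminus\{k\})\cup\{w\}.$$

The vertices outside $P$ are strongly connected, so the anterior sets are the subsets of $P$ and the set $V$. The graph $H=\mathsf D^V$ is the union of $F$, the clique $P\cup\{u,w\}$, and the cliques $K\cup\{b,p_b,w\}$ for $b\in B$. In particular, $u$ is adjacent to all other vertices, and the neighbors of $p_0$ lie in $P\cup\{u,w\}$.

**Lemma C.4.** *The vertex $u$ is anterior to $w$ in every directed graph equivalent to $\mathsf D$ if and only if $s=\theta(F)$.*

**Proof.** Let $G'\equiv\mathsf D$ be directed, with $u\notin\operatorname{Ant}(w,G')$. The vertices of $P$ are pairwise separable, and every other vertex is inducing for $p_0\perp p_b\mid P\setminus\{p_0,p_b\}$. So the vertices of $P$ have no parents in $G'$. Hence $H$ is the union of the cliques $\{v\}\cup\operatorname{pa}(v)$ of $G'$, over $v\notin P$.

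Put $W=P\cup\operatorname{Ant}(w,G')$. A vertex $x\in W\setminus(P\cup\{w\})$ would be nonadjacent to $p_0$ in $H$. Lemma 2.2(b) would give $p_0\perp x\mid W\setminus\{p_0,x\}$, contrary to the path $p_0,u,x$ in $H$. So the clique of $w$ lies in $P\cup\{w\}$. The edge $p_0u$ must then lie in the clique of $u$, which is therefore contained in $P\cup\{u,w\}$.

The remaining $|B|+s-1$ cliques cover $F$ and the $|B|$ edges $bp_b$. A clique containing $b$ and $p_b$ contains no other vertex of $B$. Thus $\theta(F)\le s-1$.

Conversely, suppose that $\theta(F)\le s-1$. Choose the cliques $Q_k$, $k\ne u$, so that they cover $F$, and change the definition to $\operatorname{pa}(w)=P$ and $\operatorname{pa}(u)=P\cup\{w\}$. The augmented graph on $V$ is still $H$, and $B\cup(K\setminus\{u\})$ is strongly connected. The only new anterior sets are $P\cup\{w\}$ and $P\cup\{u,w\}$. They have complete augmented graphs and are cliques of $H$. The new graph is therefore equivalent to $\mathsf D$, and in it $u$ is not anterior to $w$. ∎

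### C.4. Proof of Theorem 4.1

Let $N$ be a clique network for $F_m$ with $s\ge\theta_m$ core vertices. We use one of three graphs, each with an adjacent, and hence inseparable, pair of named vertices.

- For arrowheads, use $\mathsf H(N)$ and the pair $(y,c_1)$. This graph is directed.
- For tails, when $\mathcal F$ contains the directed mixed graphs, use $\mathsf T(N)$ and $(u,w)$.
- For tails in directed graphs, use $\mathsf D$ with $F=F_m$, and $(u,w)$.

In each case the anterior sets and augmented graphs described above depend only on $F_m$ and $s$, and not on the cover. Through Lemma 2.1, these descriptions define a uniform family $M_{m,s}$ for all $m,s\ge2$. It agrees with the model of the chosen graph whenever $s\ge\theta_m$.

Suppose that a rule system outputs exactly the invariant endmarks of the relevant kind. By Lemmas C.2–C.4, it outputs the named pair when $s=\theta_m$, and does not when $s\ge\theta_m+3$. The largest $s$ at which it outputs the pair thus lies between $\theta_m$ and $\theta_m+2$. By Lemma B.1 this is a Presburger-definable function of $m$, contrary to Lemma B.2. ∎

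## Appendix D. Proofs related to complexity

### D.1. Proof of Theorem 5.1

An equivalent directed graph with the opposite endmark certifies that an endmark is not invariant. Equivalence of directed graphs is decidable in polynomial time [20], so both problems lie in coNP.

Three-colorability is NP-complete for graphs $\Gamma$ of maximum degree four [5]. We may exclude graphs with a component $K_5$. A four-coloring can then be found in polynomial time, by the constructive proof of Brooks' theorem [12].

Form $F$ from the complement $\bar\Gamma$ as follows. Add one vertex adjacent to all vertices of $\bar\Gamma$. For each of the $e$ edges of $\bar\Gamma$, add a vertex adjacent to its two ends.

The added vertices are pairwise nonadjacent. The first requires $\chi(\Gamma)$ cliques, and each of the others requires one. The $e$ triangles, together with the color classes extended by the first vertex, cover $F$. Hence $\theta(F)=e+\chi(\Gamma)$.

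The four-coloring gives a cover by $s=e+4$ cliques, and $s=\theta(F)$ exactly when $\Gamma$ is not three-colorable. Lemmas C.2 and C.4 complete the two reductions. ∎

### D.2. A set basis problem

Deciding a formula $\exists\xi\,\forall\eta\ \varphi(\xi,\eta)$, where $\varphi$ is Boolean and $\xi=(\xi_1,\dots,\xi_n)$ with $n\ge1$, is $\Sigma_2^p$-complete [25]. Given such a formula, let

$$B=\{o,h,e,\star\}\cup\{g_1,\dots,g_n\}\cup\{b_\lambda:\lambda\text{ is a literal of }\xi\}.$$

Put $U=\{h,e,\star\}$ and $T_i=\{g_i,b_{\xi_i},b_{\neg\xi_i}\}$. For an assignment $\alpha$ to $\xi$, put

$$C_\alpha=\{e,\star\}\cup\{b_\lambda:\lambda\text{ is false under }\alpha\}.$$

Let $\mathcal D$ consist of the sets

$$B,\qquad U,\qquad U\cup\{b_\lambda\},\qquad T_i,\qquad T_i\cup\{e\},\tag{D.1}$$

together with every $C_\alpha$ such that $\varphi(\alpha,\beta)$ is false for some $\beta$. A *basis* is a family of nonempty subsets of $B$ such that every member of $\mathcal D$ is a union of some of them.

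**Lemma D.1.** *A basis of size $3n+3$ that contains $B$ can be written down in polynomial time. If the formula is false, there is no smaller basis. If it is true, there is a basis of size $3n+2$ that contains $B$.*

**Proof.** The sets $B$, $U$, $T_i$, $\{b_\lambda,e\}$ and $\{\star\}$ form a basis of size $3n+3$.

Suppose that $\varphi(\alpha,\beta)$ holds for all $\beta$. Delete $\{\star\}$, and add $\star$ to $\{b_\lambda,e\}$ for each $\lambda$ that is true under $\alpha$. The sets in (D.1) are still unions of members. If $C_{\alpha'}\in\mathcal D$, then $\alpha'\ne\alpha$, so some literal is false under $\alpha'$ and true under $\alpha$. Hence $C_{\alpha'}$ is also a union of members.

Conversely, every basis has members with

$$o\in X_o,\qquad h\in X_h\subseteq U,\qquad b_\lambda\in X_\lambda\subseteq U\cup\{b_\lambda\},\qquad g_i\in X_i\subseteq T_i .$$

These $3n+2$ sets are distinct. Suppose that the basis has no others.

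In $T_i\cup\{e\}$, the element $e$ can be covered only by a set $X_{\lambda_i}$ with $\lambda_i\in\{\xi_i,\neg\xi_i\}$. This set omits $\star$. Let $\alpha$ make every $\lambda_i$ false. The only members that can lie in $C_\alpha$ are the sets $X_{\lambda_i}$, and they do not cover $\star$. Thus $C_\alpha\notin\mathcal D$, so the formula is true. ∎

**Lemma D.2.** *One can construct in polynomial time a network that is tight if the formula is false and has a spare vertex if it is true.*

**Proof.** We first write $\mathcal D$ as the range of a map $\Phi$ on Boolean assignments. Its input consists of $\alpha$, $\beta$ and a binary index. The index either selects a set from (D.1), or selects $C_\alpha$ when $\varphi(\alpha,\beta)$ is false and $B$ when it is true. Each condition $b\in\Phi(\cdot)$ is given by a formula $\varphi_b$ of polynomial size, built from literals with $\wedge$ and $\vee$.

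Now regard the literals of the input variables as separate Boolean variables, and define the monotone formula

$$\psi_b=\bigwedge_x(x\vee\neg x)\ \wedge\ \Big(\varphi_b\vee\bigvee_x(x\wedge\neg x)\Big).$$

For a set $Y$ of literals, let $\Psi(Y)$ be the set of $b$ such that $\psi_b$ holds when exactly the members of $Y$ are true. If $Y$ misses some variable, then $\Psi(Y)=\emptyset$. If $Y$ is an assignment, then $\Psi(Y)=\Phi(Y)$. Otherwise $\Psi(Y)=B$. The range of $\Psi$ is therefore $\mathcal D\cup\{\emptyset\}$.

Let $\mathcal Q$ be a basis that contains $B$ and has at most $3n+3$ members. We construct a network $N(\mathcal Q)$ with $3n+3$ core vertices. It has a side block $R_\lambda$ for each input literal and one further side block $R_0$. The side blocks have a common polynomial size, independent of $\mathcal Q$, that is large enough to supply the unused vertices required below.

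1. Assign to each $Q\in\mathcal Q$ its own core vertex $k_Q$, whose parents in $B$ are $Q$. Leave the other core vertices idle.
2. For each two side blocks, join an unused vertex of one to an unused vertex of the other by a bidirected edge. Likewise join an unused vertex of each literal block to $k_B$.
3. For each $Q$, take the two-terminal series-parallel circuit of the formula $\bigwedge_{b\in Q}\psi_b$. Represent each contact labeled $\lambda$ by an unused vertex of $R_\lambda$. Represent the terminals by $k_Q$ and an unused vertex $v_Q$ of $R_0$. Add bidirected edges between contacts that share a node of the circuit, and between each terminal and the contacts at it.

Let $A$ be anterior, and let $Y$ be the set of literals whose blocks lie in $A$. By (∗) and step 2, all side-block vertices in $A$ are mutually adjacent. If $A$ contains the core, then the core, $B$ and the literal blocks in $A$ form a clique. The adjacencies of the tags do not depend on $\mathcal Q$. It remains to determine the adjacencies between $R_0$ and $K_0\cup B$ when $A$ contains both blocks.

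By step 3, a district meets both $R_0$ and the core exactly when it contains $v_Q$ and $k_Q$ for some $Q$. This happens exactly when the circuit of $Q$ conducts, that is, when $Q\subseteq\Psi(Y)$. Each district contains at most one core vertex. The neighbors in $B$ of a vertex of $R_0$ are therefore

$$\bigcup\{Q\in\mathcal Q:Q\subseteq\Psi(Y)\}=\Psi(Y).$$

The block $R_0$ is adjacent to the core exactly when this set is nonempty.

It follows that all networks $N(\mathcal Q)$ are equivalent, and that every member of $\mathcal D$ is a demand. Output $N(\mathcal Q)$ for the basis of size $3n+3$. If the formula is false, the nonempty members of any support form a basis, so the network is tight by Lemma D.1. If it is true, the smaller basis gives an equivalent network with an idle vertex. ∎

### D.3. Proof of Theorem 5.2

An endmark fails to be invariant exactly when there is a graph $G'$ in the family, with the opposite endmark, that agrees with $G$ on every triple $(i,j,C)$. Graphs and triples have polynomial size, and each comparison takes polynomial time. Hence both problems lie in $\Pi_2^p$.

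Let $N$ be the network of Lemma D.2. By Lemma C.2, the pair $(y,c_1)$ in $\mathsf H(N)$ has an invariant arrowhead at $y$ exactly when the formula is false. This holds for both graph families.

For tails, take three disjoint copies of $N$ and merge their cores into one block, obtaining a network $N_3$. A support of $N_3$ contains a support of each copy, and the nonempty members of these supports are distinct. So $N_3$ is tight if $N$ is.

By the remark after (∗), the augmented graphs of $N_3$ are determined by those of the copies. So $N_3$ has three spare vertices if $N$ has one. By Lemma C.3, the pair $(u,w)$ in $\mathsf T(N_3)$ has an invariant tail at $u$ exactly when the formula is false. ∎

## Appendix E. Proof related to grouped graphs

We use the fact that $I(G)$ is a compositional graphoid [11, Theorem 1] that satisfies weak transitivity [15, Proposition 2.4]. Together these properties give

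$$x\perp y\mid C\ \text{ and }\ x\perp y\mid C\cup\{u\}\quad\Longrightarrow\quad x\perp u\mid C\cup\{y\}\ \text{ or }\ y\perp u\mid C\cup\{x\}.\tag{E.1}$$

**Proof of Theorem 6.1.** Suppose that the group of $u$ is anterior to the group of $v$ in a grouped graph representing $I(G)$. Adding the group of $u$ to the conditioning set of a statement that involves $v$ does not change the anterior closure. By Lemma 2.1, it cannot destroy the separation. So (1) implies (2).

Suppose that (1) fails. Obtain $\widetilde G$ from $G$ by adding a vertex $v'$ to the group of $v$, with edges $u\to v'$ and $v\rightleftarrows v'$. Then $u$ is anterior to $v$. We show that $\widetilde G$ represents $I(G)$.

Fix $(i,j,C)$ and let $A_0=\operatorname{Ant}(\{i,j\}\cup C,G)$. If $v\notin A_0$, the relevant augmented graph is unchanged. Otherwise the closure in $\widetilde G$ is $A\cup\{v'\}$, where $A=A_0\cup\operatorname{Ant}(u,G)$.

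Let $D$ be the district of $v$ in $A$. In the augmented graph of $\widetilde G$, the vertex $v'$ is adjacent to $u$, $v$ and $\operatorname{In}(D)$, and its own district joins $u$ to $v$. In $G^A$, the vertex $v$ is already adjacent to $u$, because the two are inseparable. It is also adjacent to every other member of $\operatorname{In}(D)$. Indeed, $G$ has no undirected edges, so either $D=\{v\}$ or $v\in\operatorname{In}(D)$. Contracting the edge $vv'$ therefore gives $G^A$.

It remains to show that $C$ separates $i$ and $j$ in $G^{A_0}$ if and only if it does so in $G^A$. One direction holds because $G^{A_0}$ is a subgraph of $G^A$. For the other, we may assume that $u\notin A_0$.

Partition $A_0\setminus C$ into sets $X\ni i$ and $Y\ni j$ with no edge of $G^{A_0}$ between them. A path from $i$ to $j$ in $G^A$ that avoids $C$ would contain a subpath from some $x\in X$ to some $y\in Y$ with no internal vertex in $A_0$.

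Put $C'=A_0\setminus\{x,y\}$. The statement $x\perp y\mid C'$ holds in $G$ and involves $v$. Since (1) fails, $x\perp y\mid C'\cup\{u\}$. By Lemma 2.1, the subpath must pass through $u$. Its two halves show that $x\not\perp u\mid C'\cup\{y\}$ and $y\not\perp u\mid C'\cup\{x\}$, contrary to (E.1). Hence no such path exists. Thus $\widetilde G$ represents $I(G)$, and (2) fails. ∎
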